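# Excluded Minors, Network Decomposition, and Rounds of Chopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Plotkin and Rao decompose a graph with no $K_r$ minor by repeatedly chopping it into slabs of δ consecutive breadth-first levels. With one root per search, at least $r-2$ rounds are needed. We ask how many are needed when a search may have many roots with different starting times, and every choice of slabs must end in weak diameter at most $D\delta$. For large $r$ and $D\ge\log^2 r$, the answer is $\log_2(1+\log r/\log D)$, up to an additive constant. For $D$ between a large constant and $\log r/\log\log\log r$, it is $r^{\Theta(1/D)}$.

The upper bounds come from a new decomposition theorem, which uses the polynomial form of the graph minor structure theorem. For large $r$ and $16^{\log^* r}\le c\le r$, the graph has a $c$-coloring in which every monochromatic set connected by steps of length at most δ is covered by $r^{O(1)}$ balls of radius $O(2^{\log^* r-\log^* c}\,\delta)$. This radius is optimal up to a constant factor, already for $\delta=1$ and even if the number of balls may be any function of $r$.

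It follows that such graphs have network decompositions with $O(\log r)$ colors and weak diameter $O(\log r\log\log\log r)$.

## 1 Introduction

The decomposition of Klein, Plotkin and Rao [18] repeats one operation. Grow a breadth-first search tree, keep δ consecutive levels, and pass to a connected component of what is kept. We call this a *round of chopping*. If the graph has no $K_r$ minor, then after $O(r)$ rounds the surviving vertices are close to each other in the original graph, whichever levels were kept. Their *weak diameter* was bounded by $O(r^2\delta)$ in [18], and by $O(r\delta)$ by Fakcharoenphol and Talwar [12].

Each round can be paid for by deleting a $1/\delta$ fraction of the edges. Hence, if $t$ rounds give weak diameter $D\delta$, the min-cut max-flow ratio for uniform demands is $O(tD)$. Later improvements of this ratio, to $O(r)$ by Abraham et al. [1] and to the optimal $O(\log r)$ by Conroy and Filtser [7], gave up chopping altogether.

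The count of deleted edges uses just one property of breadth-first levels: an edge joins equal or consecutive levels. A search from many roots with different starting times has this property too. It is therefore natural to ask how many rounds are needed when such searches are allowed. We have not seen this question raised. Let $t(r,D)$ be the number of rounds needed to guarantee weak diameter $D\delta$.

In this paper we show that, for large $r$ and a suitable constant $C$,

$$
t(r,D)=\begin{cases}
r^{\Theta(1/D)} & \text{if } C\le D\le \log r/\log\log\log r,\\
\Theta(\log\log r) & \text{if } \log r\le D\le\log^2 r,\\
\log_2(1+\log r/\log D)\pm O(1) & \text{if } D\ge\log^2 r.
\end{cases}
$$

Thus a constant number of rounds gives weak diameter $r^{0.01}\delta$, whereas single roots need $r-2$ rounds to give any bound. The least value of $tD$ is $O(\log r\log\log r)$, and it is not $O(\log r)$. So the argument of [18], with the best searches, comes close to the optimal ratio but cannot reach it.

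The problem is related to *network decomposition* [2], which asks for a coloring with $c$ colors whose monochromatic components have weak diameter at most $D$. Linial and Saks [19] gave a trade-off between $c$ and $D$ for graphs on $n$ vertices, in which both can be $O(\log n)$. For graphs with no $K_r$ minor, the sparse covers of Filtser [13] give $c=O(r^2)$ with $D=O(r)$, and those of [7] give $c=O(r^4)$ with $D=O(1)$. Three colors suffice with $D$ an unspecified function of $r$. This was shown by Bonamy et al. [5], and uniformly over all distance scales by Liu [20] and Distel [9]. We know of no published bound, independent of $n$, in which both parameters are $r^{o(1)}$. We obtain the Linial–Saks trade-off at every scale with $r^{O(1)}$ in place of $n$, up to constant factors and any fixed iterate of the logarithm.

These results rest on a decomposition whose regions are covered by few small balls. Such a region behaves like a graph on $r^{O(1)}$ vertices. One might hope for a constant number of colors and a constant radius. This is false, but only barely: the least number that can bound both is $2^{\Theta(\log^* r)}$.

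Several ideas in the proofs come from earlier work. Lemma 4.2 is a metric version of the low-treewidth colorings of DeVos et al. [8]. The nested separators in Lemma 4.5 are modeled on those of Filtser et al. [14] and of [7]. Replacing a number by its order of magnitude, as in Lemma 4.4, recalls Cole and Vishkin [6]. Halving a set of colors with one distance function has a counterpart for Urysohn width [4]. Our upper bounds use the structure theorem of Gorsky, Seweryn and Wiederrecht [16], so the constants in their exponents are large. All diameters in this paper are weak.

## 2 Preliminaries

Throughout, $G$ is a finite connected graph with unit-length edges, $r\ge5$, and δ is a positive integer. Integer lengths can be handled by subdividing edges, which creates no $K_r$ minor. Distances and balls are taken in $G$ unless we say otherwise. A set is *$(k,\rho)$-centered* if it lies in a union of $k$ balls of radius ρ. The graph $G^\delta$ joins two vertices when their distance is at most δ.

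Logarithms are to base 2. We write $\log^{(j)}$ for the $j$-fold iterate of $x\mapsto\max(1,\log x)$, and $\log^*x$ for the least $j$ with $\log^{(j)}x=1$.

A *layering* of a graph gives each vertex an integer *level*, so that adjacent vertices differ by at most one. Layerings are exactly the arrival times of breadth-first searches whose roots have their own starting times. A *piece* is a connected component of the subgraph induced by δ consecutive levels.

Consider series $G=G_1,G_2,\ldots,G_{t+1}$, in which a rule chooses a layering of $G_i$ and then $G_{i+1}$ is an arbitrary piece of that layering. We say that *$t$ rounds achieve $D$ at width δ* if, for some rule, $G_{t+1}$ always has weak diameter at most $D\delta$. We define $t(r,D)$ as the least $t$ that works for every δ and every $G$ with no $K_r$ minor, or ∞ if there is none. Long paths show that $t(r,D)\ge1$.

Tree decompositions are rooted. We reserve the word *node* for trees, and write $y\preceq z$ if $y$ is an ancestor of $z$ or equal to it. We use the following standard facts.

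- The nodes whose bags meet a connected set of vertices form a subtree.
- A connected set that meets the bags of two adjacent nodes meets their intersection.
- Let $\mathrm{top}(v)$ be the highest node whose bag contains $v$. The tops of adjacent vertices are comparable, and the bag of the lower top contains both vertices.

A graph $H$ is *$p$-nearly embedded* if it is the union of a graph $H_0$, drawn in a surface of Euler genus at most $p$, and at most $p$ disjoint graphs called *vortices*, as follows. The vortices correspond to disjoint discs whose interiors avoid the drawing. A vortex meets $H_0$ in vertices $x_1,\ldots,x_q$, which lie in this order on the boundary of its disc. It has a path decomposition $Y_1,\ldots,Y_q$ with $x_i\in Y_i$ and $|Y_i|\le p$.

**Theorem 2.1** ([16]) There is $p=r^{O(1)}$ such that every graph $G$ with no $K_r$ minor has a tree decomposition $(W_z)$ with the following properties. Adjacent bags share at most $p$ vertices. For each node $z$ there are a set $A_z\subseteq W_z$ of at most $p$ vertices and a $p$-nearly embedded graph $H_z$ on $W_z\setminus A_z$. Two vertices of $H_z$ are adjacent in $H_z$ whenever they are adjacent in $G$ or lie together in a neighboring bag.

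This is Theorem 1.1 of [16], with clique-sums written as a tree decomposition. The shared sets are cliques of the summands, and these have size $r^{O(1)}$ [17].

**Theorem 2.2** ([10, 11]) A graph of Euler genus $g$ in which one vertex is adjacent to all others has treewidth $O(g+1)$.

## 3 Decomposition and the Number of Rounds

We first derive network decompositions from the main theorem, and then convert colors into rounds.

**Definition 3.1** The *regions* of a coloring of $G$ at scale δ are its monochromatic components in $G^\delta$. A coloring with at most $c$ colors is a *$(c,D)$-decomposition* if every region has weak diameter at most $D\delta$. It is a *$(c,k,R)$-coloring* if every region is $(k,R\delta)$-centered.

The following is our main decomposition theorem. It is proved in the next section.

**Theorem 3.2** There is $k=r^{O(1)}$ such that, for every integer $j\ge1$, every graph with no $K_r$ minor has, at every scale, $(c,k,R)$-colorings with

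(a) $c=O(4^j)$ and $R=O(2^j\log^{(j)}r)$;

(b) $c=O(4^j\log^{(j)}r)$ and $R=O(2^j)$.

The hidden constants are absolute.

The usual ball-growing argument [3, 19] can now be run on the centers of each region.

**Lemma 3.3** For every $\epsilon>0$, a $(c,k,R)$-coloring can be refined to a $(c',D)$-decomposition at the same scale, where
$$c'=c\,(1+\log_{1+1/\epsilon}k),\qquad D=2R+2(2R+1)\log_{1+\epsilon}k.$$

*Proof:* Fix a region and assign each of its vertices to one of $k$ centers within distance $R\delta$. Join two centers if some vertices assigned to them are within distance δ. Joined centers are within distance $(2R+1)\delta$.

Color this auxiliary graph in phases, with one color per phase. In a phase, grow a ball among the available centers until one more step would multiply its size by at most $1+\epsilon$. Color the ball, set its available neighbors aside for the next phase, and repeat. Each ball has radius at most $\log_{1+\epsilon}k$, and balls of one phase are nonadjacent. A phase sets aside at most a fraction $\epsilon/(1+\epsilon)$ of its centers, so there are at most $1+\log_{1+1/\epsilon}k$ phases. Give each vertex the pair formed by its old color and the color of its center. ∎

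Take $\epsilon=k^{-1/q}$ in case (a) of Theorem 3.2 and $\epsilon=k^{1/q}$ in case (b). Since $\log(1+x)\ge x$ for $0\le x\le1$, we get the following.

**Theorem 3.4** There is a constant $C_0$ such that, for every integer $j\ge1$ and real $q\ge1$, every graph with no $K_r$ minor has, at every scale, $(c,D)$-decompositions with

(a) $c=O(q)$ and $D=O(r^{C_0/q}\log r\,\log^{(j)}r)$;

(b) $c=O(r^{C_0/q}\log r\,\log^{(j)}r)$ and $D=O(q)$.

The hidden constants depend only on $j$.

One round of chopping can discard half of the colors, at the risk of an error of δ in distance. To limit the number of errors we use the unbalanced search of the egg-dropping puzzle. Put $N(t,e)=\sum_{i\le e}\binom ti$.

**Lemma 3.5** If $G$ has an $(N(t,e),D)$-decomposition at scale $(2e+1)\delta$, then $t$ rounds achieve $(2e+1)(D+1)$ at width δ.

*Proof:* With $t'$ rounds left, we maintain an integer $e'$ with $0\le e'\le e$ and a set $Q$ of at most $N(t',e')$ colors. The invariant is that every vertex of the current graph is within distance $(e-e')\delta$ of a vertex of $G$ with color in $Q$. Initially $e'=e$ and $Q$ contains all colors in use.

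If $|Q|\ge2$, then $t',e'\ge1$. Split $Q$ into nonempty sets $Q_1$ and $Q_2$ of sizes at most $N(t'-1,e'-1)$ and $N(t'-1,e')$. Let the level of a vertex be its distance in $G$ from the vertices with color in $Q_1$. If the next piece has a vertex of level at most $(e-e')\delta$, then all its levels are below $(e-e'+1)\delta$, and we continue with $Q_1$ and $e'-1$. Otherwise we continue with $Q_2$ and $e'$.

After at most $t$ rounds one color remains. Assign to each vertex of the current graph a vertex of this color within distance $e\delta$. Adjacent vertices are assigned vertices within distance $2e\delta+1$. The current graph is connected, so all assigned vertices lie in one region. Its weak diameter is therefore at most $D(2e+1)\delta+2e\delta$. ∎

There are two obstacles to doing better. The first is topological.

**Lemma 3.6** For $D\ge1$ we have $2^{t(r,D)}>\log(r-1)/\log(D+2)$.

*Proof:* Let $q=\lfloor\log(r-1)/\log(D+2)\rfloor$. We may assume $q\ge1$. Let $G$ have vertex set $\{0,\ldots,\lfloor D\rfloor+1\}^q$, with two points adjacent if they differ by at most one in every coordinate. It has fewer than $r$ vertices. By the $q$-dimensional Hex theorem [15], every $q$-coloring of $G$ has a monochromatic component meeting two opposite faces. This component has weak diameter greater than $D$.

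Suppose $t$ rounds achieve $D$ at width 1. Color each vertex by the parities of its $t$ levels in the series that contains it. Adjacent vertices of equal color are never separated, so every monochromatic component lies in one final piece. Hence $2^t\ge q+1$. ∎

The second obstacle is expansion.

**Lemma 3.7** For $D\ge1$ we have $t(r,D)=\Omega(r^{1/(4D)})$.

*Proof:* Suppose $t=t(r,D)$ is finite, and put $n=r-1$ and $\eta=1/(10t)$. On $n$ vertices, take a Hamilton path and the edges of $200t^2$ independent random permutations. Two given disjoint sets of size at least $\eta n$ have no edge between them with probability at most $e^{-200t^2\eta^2n}=e^{-2n}$. There are at most $3^n$ such pairs. So some connected graph $G$ of maximum degree at most $402t^2$ has an edge between every two such sets.

In $G$, every set $S$ of at least $3\eta n$ vertices induces a component with more than $|S|-\eta n$ vertices. Indeed, if all components were smaller than $\eta n$, they could be grouped into two sets of size at least $\eta n$. So one component has size at least $\eta n$, and the rest of $S$ has size less than $\eta n$.

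Take $\delta=2$, and suppose the current graph has at least $0.7n$ vertices. Given a layering, let $a$ be least such that at least $\eta n$ vertices have level at most $a$. Fewer than $\eta n$ vertices lie below level $a$, and fewer than $\eta n$ lie above level $a+1$. Hence some piece loses fewer than $3\eta n$ vertices.

After $t$ rounds, some piece therefore has at least $n/2$ vertices. It lies in a ball of radius $2D$, so $n/2\le(403t^2)^{2D}$. ∎

These lower bounds do not depend on the width being small. Replace each edge of $G$ by a path of length $M$. A rule achieving $D$ at width $(\delta+2)M$ in the new graph gives a rule achieving $3D$ at width δ in $G$. To see this, replace each layering $f$ by $\lfloor f/M\rfloor$. The subdivision of any piece of $\lfloor f/M\rfloor$ lies in a piece of $f$.

Combining the lemmas, we obtain:

**Theorem 3.8** There is a constant $C$ such that the following hold for all sufficiently large $r$.

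(a) If $D\ge\log^2r$, then $t(r,D)=\log(1+\log r/\log D)\pm O(1)$.

(b) If $D\ge C$, then $t(r,D)=O(r^{C/D}\log\log r)$.

(c) If $1\le D\le\log^2r$, then $t(r,D)=\Omega(r^{1/(4D)}+\log\log r)$.

*Proof:* The lower bounds follow from Lemmas 3.6 and 3.7.

For (a), let $x=1+\log r/\log D$. Apply Theorem 3.4(a) with $j=2$ and $q=4C_0x$, so that $c=O(x)$ and $r^{C_0/q}\le D^{1/4}$. Apply Lemma 3.5 with $t=e=\lceil\log c\rceil\le\log x+O(1)$. These rounds achieve $O(D^{1/4}\log r\,(\log\log r)^2)$, which is at most $D$ for large $r$.

For (b), Theorem 3.4(b) with $j=1$ uses $c=O(r^{C_0/q}\log^2r)$ colors. Since $N(t,e)\ge(t/e)^e$ for $t\ge e\ge1$, Lemma 3.5 shows that $\lceil e\,c^{1/e}\rceil$ rounds achieve $C_1eq$, for a constant $C_1$. For $D\ge C_1$, take
$$e=\min(\lceil\log\log r\rceil,\lfloor D/C_1\rfloor),\qquad q=D/(C_1e).$$
Then $c^{1/e}=O(r^{C_0C_1/D}(\log r)^{2/e})$. The factor $(\log r)^{2/e}$ is at most 4 if $e=\lceil\log\log r\rceil$, and is $r^{O(1/D)}$ otherwise. ∎

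The first two cases displayed in the introduction follow from (b) and (c), because $\log\log r\le r^{1/D}$ when $D\le\log r/\log\log\log r$. Between that value of $D$ and $\log r$, our bounds agree only up to a constant power.

**Corollary 3.9** The minimum of $D\cdot t(r,D)$ over $D\ge1$ is $O(\log r\log\log r)$ and $\Omega(\log r\log\log r/\log\log\log r)$.

*Proof:* For the upper bound take $D=\log r$. For the lower bound we may assume $D\le\log^2r$. Put $y=\log r/D$. If $y\le8\log\log\log r$, use the second term of (c). Otherwise the first term gives $D\cdot t(r,D)=\Omega(2^{y/4}\log r/y)=\Omega(\log r\log\log r)$. ∎

For comparison we include the following observation, which may be folklore.

**Lemma 3.10** Suppose each layering must be the distance, within the current graph, from a single root. Then for all $D$ and δ there is a graph with no $K_r$ minor on which $r-3$ rounds do not achieve $D$ at width δ.

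*Proof:* Let $F_0$ be a path of length $M>D\delta$. Form $F_{i+1}$ from two copies of $F_i$ and a new vertex, joined to every vertex of both copies by a new path of length $M$. Then $F_i$ has treewidth at most $i+1$, so $F_{r-3}$ has no $K_r$ minor. The ends of each copy of $F_0$ remain at distance $M$.

Whichever root is chosen in $F_{i+1}$, one copy of $F_i$ lies on a single level and all its outside neighbors lie one level lower. This copy is a piece. So a copy of $F_0$ survives $r-3$ rounds. ∎

## 4 Proof of the main decomposition theorem

In this section we fix δ and let $d$ be the distance in $G$ divided by δ. All distances and radii refer to $d$. We call a set $X$ of vertices *$(k,\sigma)$-treelike* if $G^\delta[X]$ has a tree decomposition whose bags are $(k,\sigma)$-centered.

The proof has three steps. We split $G$ into three treelike sets. We then solve a problem about choosing integers from intervals. Finally we use its solution to color a treelike set.

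The first lemma is the standard argument for slabs on a surface; compare [10].

**Lemma 4.1** Let $H$ be a $p$-nearly embedded graph with $V(H)\subseteq V(G)$. There is a real function $f$ on $V(H)$ such that $|f(x)-f(y)|\le d(x,y)$ for every edge $xy$ of $H$, and for all $a<b$ the subgraph of $H$ induced by $f^{-1}[a,b)$ has a tree decomposition with $(O(p^2),\,b-a)$-centered bags.

*Proof:* We may assume that $H$ is nonempty and has a vortex, since a single vertex can be declared to be one. By adding edges in the surface, we may assume that $H_0$ is connected and that consecutive boundary vertices $x_i,x_{i+1}$ are adjacent in $H_0$. Give each edge $xy$ length $d(x,y)$, and let $f$ be the distance in $H$ from the set of all vortex vertices. Choose a shortest-path forest for $f$. Its edges lie in $H_0$, and its roots in $H_0$ are the boundary vertices.

Restrict the forest to $V(H_0)\cap f^{-1}[a,b)$, and call the components *clusters*. Each cluster lies in a ball of radius $b-a$ and contains at most one boundary vertex.

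Add to $H_0$ a vertex $o$ adjacent to all boundary vertices. This needs fewer than $p$ new handles, so the Euler genus is at most $3p$. Contract the vertices with $f<a$ into $o$, delete those with $f\ge b$, and contract each cluster. Every cluster is now adjacent to $o$. By Theorem 2.2, the subgraph of $H_0$ induced by the clusters has a tree decomposition in which each bag is a union of $O(p)$ clusters.

If $0\notin[a,b)$, we are done. Otherwise, for every vortex and every $i$, add $Y_i$ to each bag that contains the cluster of $x_i$. This covers the edges of the vortices. A vortex vertex lies in $Y_i$ for an interval of indices $i$, and the clusters of $x_i$ and $x_{i+1}$ are adjacent. Hence its bags form a subtree. ∎

**Lemma 4.2** If $G$ has no $K_r$ minor, then $V(G)$ can be partitioned into three $(k,13)$-treelike sets, where $k=r^{O(1)}$.

*Proof:* Take the decomposition of Theorem 2.1. Let $S_z$ consist of $A_z$ and the vertices that $W_z$ shares with its parent bag. For a vertex $v$, let $T_v$ be the subtree of nodes whose bags meet the ball of radius 1 around $v$, and let $z(v)$ be its highest node. Then
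$$d(v,S_z)\le1\quad\text{for every } z\in T_v \text{ other than } z(v).\tag{1}$$
If $d(u,v)\le1$, then $T_u$ and $T_v$ intersect. So $z(u)$ and $z(v)$ are comparable, and the lower one lies in both subtrees.

Let $X_0=\{v:d(v,S_{z(v)})\le4\}$. The sets $\{v\in X_0:z\in T_v\}$ form a tree decomposition of $G^\delta[X_0]$. By (1) they are $(2p,4)$-centered.

For $v\notin X_0$, choose $v^*\in W_{z(v)}$ with $d(v,v^*)\le1$. Note that $v^*\notin A_{z(v)}$. Let $f_z$ be the function of Lemma 4.1 for $H_z$. Put $v$ in $X_1$ or $X_2$ according to the parity of $i(v)=\lfloor f_{z(v)}(v^*)/3\rfloor$.

Suppose $u,v\notin X_0$ and $d(u,v)\le1$. If $z(u)\prec z(v)$, then (1) applied to $u$ gives $d(v,S_{z(v)})\le2$, which is impossible. By symmetry, $z(u)$ and $z(v)$ are the same node $z$. A shortest path in $G$ from $u^*$ to $v^*$ has length at most 3. It stays within distance 4 of $v$, so it avoids $A_z$. Its vertices in $W_z$ therefore form a path of $H_z$ of length at most 3, where edges have their $d$-lengths. In particular $|i(u)-i(v)|\le1$.

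It follows that $z(v)$ and $i(v)$ take constant values $z$ and $i$ on each component $K$ of $G^\delta[X_1]$ or $G^\delta[X_2]$. The paths just found for the edges of $K$ lie in the subgraph $H'$ of $H_z$ induced by $f_z^{-1}[3i-3,3i+6)$. Take the tree decomposition of $H'$ from Lemma 4.1, and replace each bag $Y$ by the set of $v\in K$ such that $v^*$ is within distance 3 of $Y$ in $H'$.

Balls of $H'$ are connected, so each $v$ appears in a subtree. For an edge $uv$ of $K$, any old bag containing $u^*$ yields a new bag containing $u$ and $v$. The new bags are covered by $O(p^2)$ balls of radius $9+3+1$. Joining the decompositions of the components completes the proof. ∎

We turn to the problem about integers.

**Definition 4.3** A *ladder* of length $L$ and range $m$ on a graph Γ is a sequence of functions $h_0\le h_1\le\cdots\le h_L$ from $V(\Gamma)$ to $\{0,\ldots,m\}$ such that $h_i(u)\le h_{i+1}(v)$ whenever $u,v$ are adjacent and $i<L$. A *selection with $c$ colors* gives each vertex $v$ one of $c$ colors and an integer $\lambda(v)\in[h_0(v),h_L(v)]$, so that adjacent vertices of equal color have equal λ.

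**Lemma 4.4** (a) Every ladder of range $m$ has a selection with $m+1$ colors.

(b) Every ladder of length $m$ and range $m$ has a selection with 2 colors.

(c) Suppose every ladder of length $L$ and range $\lfloor\log(m+1)\rfloor$ has a selection with $c$ colors. Then every ladder of length $2L+2$ and range $m$ has one with $4c$ colors.

*Proof:* For (a), use $h_0$ both as λ and as the color.

For (b), let $\lambda(v)=\max_i(h_i(v)-i)$, which lies in $[h_0(v),h_m(v)]$. Let $u,v$ be adjacent. If the maximum for $u$ is attained at $i<m$, then $\lambda(v)\ge h_{i+1}(v)-i-1\ge\lambda(u)-1$. If it is attained at $i=m$, then $\lambda(u)\le0\le\lambda(v)$. So adjacent values differ by at most one, and we color by the parity of λ.

For (c), let $I_i(v)$ be the set of integers in $[h_{L-i}(v),h_{L+2+i}(v)]$ for $0\le i\le L$, and let $\mu(v)=h_{L+1}(v)$. For adjacent $u,v$ we have $\mu(u)\in I_0(v)$, and $I_i(u)\subseteq I_{i+1}(v)$ when $i<L$. Hence the functions $\lfloor\log|I_i(v)|\rfloor$ form a ladder of length $L$ and range $\lfloor\log(m+1)\rfloor$. Take a selection γ for this ladder with $c$ colors. Then
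$$|I_0(v)|<2^{\gamma(v)+1},\qquad |I_L(v)|\ge2^{\gamma(v)}.$$
By the second inequality, $I_L(v)$ contains a multiple $\lambda(v)$ of $2^{\gamma(v)}$ with $|\lambda(v)-\mu(v)|<2^{\gamma(v)}$. Append $\lambda(v)/2^{\gamma(v)}\bmod4$ to the color of $v$.

Adjacent vertices $u,v$ of equal color have the same γ. The first inequality gives $|\mu(u)-\mu(v)|<2^{\gamma+1}$, so $|\lambda(u)-\lambda(v)|<4\cdot2^\gamma$. Their appended residues agree, and hence $\lambda(u)=\lambda(v)$. ∎

The next lemma connects ladders with tree decompositions.

**Lemma 4.5** Let $X$ be $(k,\sigma)$-treelike, and suppose every ladder of length $L$ and range $k$ has a selection with $c$ colors. Then $\Gamma=G^\delta[X]$ has a coloring with $4c$ colors whose monochromatic components are $(k,\,3\sigma+2L+1)$-centered.

*Proof:* Let $(B_z)$ be a tree decomposition of Γ with $(k,\sigma)$-centered bags and an empty root bag. Put $s=2\sigma+2L+1$. Call a vertex *far* from a node $z$ if its distance from $B_z$ exceeds $s$. Every vertex is far from the root. We shall color Γ so that each monochromatic component lies within distance $s$ of a single bag, which proves the lemma.

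*Anchors.* We define sets of nodes $Z_0\subseteq Z_1\subseteq\cdots$, and write $a_i(z)$ for the lowest node $y\in Z_i$ with $y\preceq z$. The set $Z_0$ contains only the root. Given $Z_{i-1}$, we put all its nodes in $Z_i$ and decide on the other nodes from the top down. Such a node $z$, with parent $z^-$, is left out of $Z_i$ exactly when
$$B_z\cap B_{a_i(z^-)}\ \text{ contains a vertex far from }a_{i-1}(z).\tag{2}$$

We claim that $Z_{k+1}$ contains every node. Otherwise some $z$ is left out of $Z_1,\ldots,Z_{k+1}$. For $1\le i\le k+1$, condition (2) then gives $v_i\in B_z\cap B_{a_i(z)}$ that is far from $a_{i-1}(z)$. If $i<i'$, then $a_i(z)\preceq a_{i'-1}(z)\preceq z$, so $v_i\in B_{a_{i'-1}(z)}$ and $d(v_i,v_{i'})>2\sigma$. But $B_z$ is $(k,\sigma)$-centered and cannot contain $k+1$ such vertices.

*Ranks.* Write $a_i(v)$ for $a_i(\mathrm{top}(v))$. The *rank* $\ell(v)$ is the largest $i$ for which $v$ is far from $a_i(v)$. By the claim, $0\le\ell(v)\le k$. If $u$ and $w$ are joined by a path of at most $s$ edges of Γ, then
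$$\ell(u)\ge i\ \Longrightarrow\ a_i(u)\preceq a_i(w).\tag{3}$$
Indeed, let $y=a_{\ell(u)}(u)$. The path avoids $B_y$, because $u$ is far from $y$. The nodes whose bags meet the path form a subtree that contains $\mathrm{top}(u)$ but not $y$, so they all lie below $y$. Thus $a_i(u)\preceq y\preceq\mathrm{top}(w)$, which gives (3). If both $u$ and $w$ have rank at least $i$, it follows that $a_i(u)=a_i(w)$.

*The coloring.* Let $h_i(v)$ be the largest rank within $i$ edges of $v$ in Γ, for $0\le i\le L$. This is a ladder of range $k$. Take a selection λ with $c$ colors. For every $v$ we have $\ell(v)\le\lambda(v)$, and some vertex $u$ within $L$ edges of $v$ has $\ell(u)\ge\lambda(v)$. Call $u$ a *witness* for $v$, and put $b(v)=a_{\lambda(v)}(u)$.

By (3), the node $b(v)$ does not depend on the witness. It is also the same for adjacent vertices with equal λ, since their witnesses are within $2L+1$ edges. So λ and $b$ are constant on each monochromatic component of the selection. Fix such a component, with values $i$ and $b$. We divide it into four classes, and append the class to the color.

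The first class consists of the vertices with $\ell(v)<i$ and $a_i(v)=b$. By the definition of rank, they are all within distance $s$ of $B_b$.

The second class consists of those with $\ell(v)<i$ and $a_i(v)\ne b$. By (3) we have $b\prec a_i(v)$. Let $y(v)$ be the first node of $Z_i$ after $b$ on the tree path from $b$ to $\mathrm{top}(v)$. A witness $u$ has $a_i(u)=b$, so $\mathrm{top}(u)$ is outside the subtree rooted at $y(v)$. The path from $u$ to $v$ therefore meets $B_{y(v)}$, and $v$ is within distance $L$ of this bag. Adjacent vertices have comparable tops, so $y(v)$ is constant on each component of this class.

The remaining vertices have $\ell(v)=i$. Each is its own witness, so $a_i(v)=b$. Each is far from $b$ and within distance $s$ of the bag of $a_{i+1}(v)$. We divide them into two classes by the parity of the number of nodes $y\in Z_{i+1}$ with $y\preceq\mathrm{top}(v)$. It remains to show that adjacent vertices $v,v'$ in one of these classes have $a_{i+1}(v)=a_{i+1}(v')$.

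Suppose not, and say $\mathrm{top}(v)\preceq\mathrm{top}(v')$. By parity, there are two nodes $y,z\in Z_{i+1}$ with
$$\mathrm{top}(v)\prec y\prec z\preceq\mathrm{top}(v').$$
Take them consecutive, so that $a_{i+1}(z^-)=y$. Since $a_i(v)=a_i(v')=b$, we have $z\notin Z_i$ and $a_i(z)=b$. The vertex $v$ lies in $B_y\cap B_z$ and is far from $b$. By (2), $z$ was left out of $Z_{i+1}$, a contradiction. ∎

*Proof of Theorem 3.2:* Take $k$ from Lemma 4.2. Put $m_0=k$ and $m_{i+1}=\lfloor\log(m_i+1)\rfloor$. Choose a constant $A\ge3$ with $m_1\le A\log r$. Since $\log(Ax+1)\le A\max(1,\log x)$ for $x\ge1$, we have $m_j\le A\log^{(j)}r$ for every $j\ge1$.

Start from Lemma 4.4(b) with range $m_j$, and apply Lemma 4.4(c) $j$ times. This shows that ladders of range $k$ and length $2^j(m_j+2)-2$ have selections with $2\cdot4^j$ colors. Starting instead from Lemma 4.4(a) with length 0, ladders of range $k$ and length $2^{j+1}-2$ have selections with $4^j(m_j+1)$ colors.

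In each case, apply Lemma 4.5 to the three sets of Lemma 4.2, using disjoint sets of colors. The first case gives (a) and the second gives (b). ∎

## 5 Proof that the radius is optimal

Lemma 4.4(c) doubles the length of a ladder for each logarithm that it takes. We show that the doubling is necessary, first for ladders and then for graphs.

Let $U(n,M)$ be the graph whose vertices are the nondecreasing sequences $(a_1,\ldots,a_n)$ from $\{0,\ldots,M-1\}$. Distinct sequences $a,a'$ are adjacent if $a_i\le a'_{i+1}$ and $a'_i\le a_{i+1}$ for all $i<n$. The coordinates form a ladder on this graph, and selections below refer to this ladder. Fix $c\ge1$, and put
$$M_0=c+1,\qquad M_{j+1}=\bigl(M_j^{2^j}+1\bigr)^{M_j}.$$

**Lemma 5.1** The graph $U(2^j,M_j)$ has no selection with $c$ colors.

*Proof:* For $j=0$ the graph is complete on $c+1$ vertices, and the values of λ are forced to be distinct.

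For the induction step, put $n=2^j$, $M=M_j$ and $B=M^n+1$. Suppose $U(2n,B^M)$ has a selection λ with $c$ colors. For integers $0\le x<B^M$ and $0\le i\le M$, let $J_i(x)$ be the interval of the form $[qB^i,(q+1)B^i-1]$, with $q$ an integer, that contains $x$.

For a vertex $g$ of $U(n,M)$, let $a(x,g)$ list the left ends of $J_{g_n+1}(x),\ldots,J_{g_1+1}(x)$, followed by the right ends of $J_{g_1+1}(x),\ldots,J_{g_n+1}(x)$. The intervals are nested and contain $x$. So $a(x,g)$ is a vertex of $U(2n,B^M)$, and for fixed $x$ the map $g\mapsto a(x,g)$ preserves adjacency.

Choose $x$ uniformly at random. For fixed $g$, the sequence $a(x,g)$ is determined by $J_{g_1+1}(x)$. Given this interval, $J_{g_1}(x)$ is uniform among $B$ disjoint subintervals. Hence $\lambda(a(x,g))\in J_{g_1}(x)$ with probability at most $1/B$. There are fewer than $B$ vertices $g$, so we can fix an $x$ for which this never happens.

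For every $g$ there is now a unique $\gamma(g)\in[g_1,g_n]$ with
$$\lambda(a(x,g))\in J_{\gamma(g)+1}(x)\setminus J_{\gamma(g)}(x).$$
Give $g$ the color of $a(x,g)$. Equal values of λ give equal values of γ, so γ is a selection for $U(n,M)$ with $c$ colors. This contradicts the induction hypothesis. ∎

**Lemma 5.2** Let $c,k,R$ be positive integers. If every graph with no $K_r$ minor has a $(c,k,R)$-coloring at scale 1, then $R=\Omega(2^{\log^*r-\log^*c})$.

*Proof:* Choose $j$ with $2^{j-1}\le R<2^j$, and put $n=2^j$, $M=M_j$ and $U=U(n,M)$. Let $T$ be a complete rooted tree with depths $0,\ldots,M-1$ and a sufficiently large number of children per internal node.

Define a graph $G$ whose vertices are the sequences $z_1\preceq\cdots\preceq z_n$ of nodes of $T$. Two sequences are adjacent if they lie on a common root-to-leaf path and their sequences of depths are adjacent in $U$. Thus each root-to-leaf path carries a copy of $U$. The graph is connected, since we can repeatedly prepend the root and drop the last entry.

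Let the bag of a node $z$ contain the sequences with $z_n\preceq z$. This is a tree decomposition with bags of size at most $M^n$. Suppose that $r>M^n$. Then $G$ has no $K_r$ minor, and so it has a $(c,k,R)$-coloring.

If $(z'_i)$ is adjacent to $(z_i)$, then $z'_i\preceq z_{i+1}$ for all $i<n$. Since $R<n$, every sequence within distance $R$ of $(z_i)$ starts with an ancestor of $z_n$ or with $z_n$ itself. Consequently, no ball of radius $R$ contains two sequences whose first nodes are distinct and of equal depth.

Each leaf of $T$ induces a coloring of $U$, and the number of possible colorings does not depend on $T$. Apply the pigeonhole principle from the leaves upward. We find a complete $(k+1)$-ary subtree $T'$, with the same root and depth, whose leaves all induce the same coloring χ.

Suppose a monochromatic component of χ contains $a$ and $a'$ with $a_n<a'_1$. Fix a node of $T'$ at depth $a_n$. The root-to-leaf paths of $T'$ through this node share their copy of $a$, so their copies of $a'$ all lie in one region of $G$. These copies have at least $k+1$ different first nodes, all at depth $a'_1$. The region is then not $(k,R)$-centered, which is impossible.

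Therefore, in each monochromatic component of χ, the intervals $[a_1,a_n]$ pairwise intersect and have a common integer point. Choosing this point gives a selection with $c$ colors, contrary to Lemma 5.1. We conclude that $r\le M^n\le M_{j+1}$.

Finally, $M_i\ge2^{i+1}$ for all $i$, and so $M_{i+1}\le2^{M_i^3}$. The numbers $u_i=4M_i^3$ thus satisfy $u_{i+1}\le2^{u_i}$. Hence $\log^*r\le j+\log^*c+O(1)$, and the lemma follows from $R\ge2^{j-1}$. ∎

Together with Theorem 3.2, this gives:

**Theorem 5.3** Let $r$ be sufficiently large, and let $c$ be an integer with $16^{\log^*r}\le c\le r$. Every graph with no $K_r$ minor has, at every scale, a $(c,r^{O(1)},R)$-coloring with
$$R=O\bigl(2^{\log^*r-\log^*c}\bigr).$$
This bound on $R$ is optimal up to a constant factor, even at scale 1 and even if $r^{O(1)}$ is replaced by any function of $r$.

*Proof:* Apply Theorem 3.2(b) with $j=\log^*r-\log^*c+2$. Then $\log^{(j)}r\le\log c$ and $4^j\le16\sqrt c$. The number of colors is $O(\sqrt c\log c)$, which is at most $c$ for large $r$. Optimality is Lemma 5.2. ∎
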